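\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,text={16.8cm,25cm},centering]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\app}[1]{\refstepcounter{section}\section*{Appendix \thesection: #1}}

\begin{document}

\title{Multiple--index Nonstationary Models with an Unknown Link:\\ Robust Estimation and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a response that depends on a $d$-dimensional unit root process through $k$ linear indices and an unknown link, which need not be additive. In the Gaussian model, over links that keep varying in every direction, we show that the minimax rate for the index coefficients is $n^{-1}$ for one index, $n^{-1}\sqrt{\log n}$ for two, $n^{-3/4}$ for three, $(n\log n)^{-1/2}$ for four, and $n^{-1/2}$ for five or more. The rate depends neither on $d$ nor on the order of smoothness of the link. Super-consistency is therefore possible if and only if there are at most four indices, although from three indices on the link itself cannot be estimated consistently at any point. For $k\le4$ the rates are attained by a pairwise M-estimator with a fixed bandwidth. It retains them under non-Gaussian and serially correlated innovations, nonseparable responses, and endogenous errors without moments.
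\medskip

{\bf Key words}: Dimension reduction, minimax rate, nonlinear cointegration, robust estimation, unit root process
\medskip

{\bf JEL classification}: C13, C14, C22
\end{abstract}

\section{Introduction}

Empirical relations in economics and finance often involve several persistent variables, and theory rarely supplies their functional form. With one integrated regressor the form need not be known. The regressor returns to each level again and again, so local averaging works (Karlsen et al., 2007; Wang and Phillips, 2009). A random walk in the plane returns only logarithmically often, and in three or more dimensions it eventually stops returning. A common remedy is to let the regressors act through a few linear combinations. Avoiding the curse of dimensionality in this way motivates the multiple-index models of Dong et al.\ (2021), who study M-estimators of the index vectors when the links are known. We ask how well the indices can be estimated when the link is unknown, and whether the super-consistency of linear cointegration survives.

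The model is
\begin{equation}\label{model}
y_t=G(\Theta_0^\top x_t,e_t),\qquad x_t=x_{t-1}+w_t,\qquad t=1,\dots,n,
\end{equation}
where $x_t\in\R^d$ is not cointegrated, $\Theta_0$ is an unknown $d\times k$ matrix of rank $k<d$, the function $G$ is unknown, and $e_t$ is a stationary disturbance. The leading case is the regression
\begin{equation}\label{reg}
y_t=g(\Theta_0^\top x_t)+e_t,\qquad g:\R^k\to\R .
\end{equation}
Heteroscedastic and binary responses are also of the form \eqref{model}. We show that the optimal rate for the column space of $\Theta_0$ is
\begin{equation}\label{rate}
r_n=\begin{cases}
n^{-1},&k=1,\\
n^{-1}\sqrt{\log n},&k=2,\\
n^{-3/4},&k=3,\\
(n\log n)^{-1/2},&k=4,\\
n^{-1/2},&k\ge5.
\end{cases}
\end{equation}

Index models with integrated regressors and known links are treated by Park and Phillips (2000), Chang and Park (2003) and Dong et al.\ (2021, 2023). The closest work with an unknown link is Dong et al.\ (2016). They take $k=1$ and an integrable link, estimate the link by a Hermite series, and obtain the rate $n^{-3/4}$ for the direction of the index. Guerre and Moon (2006) study semiparametric binary choice with one index, and Zhou et al.\ (2019) a single index of co-moving predictors. Schienle (2011) considers additive models under a recurrence condition. For independent or stationary regressors there is a large literature on \eqref{reg}, including Li (1992), Hristache et al.\ (2001) and Xia et al.\ (2002). We know of no earlier consistency result or lower bound for an unknown, non-additive link of two or more integrated indices. An argument that starts from a consistent estimate of the link cannot work once $k\ge3$.

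Our approach rests on the difference between returning to a given point and returning to one's own past. If the indices nearly coincide at dates $s$ and $t$, then $y_s$ and $y_t$ should be similar whatever the link is. The following count, which is only a heuristic, explains \eqref{rate}. About $nh^{-k/2}$ such coincidences occur at lag $h$. During the lag the other $d-k$ directions of $x_t$ move by about $\sqrt h$, so each coincidence carries information of order $h$ about $\Theta_0$. A typical location is visited about
\[
\Gamma_n=\sum_{1\le j\le n}j^{-k/2}
\]
times, and counting pairs overstates the information by this factor. The total is therefore $n\Gamma_n^{-1}\sum_{h\le n}h^{1-k/2}$, which is of order $r_n^{-2}$. The threshold $k=4$ is the critical dimension for intersections of random walks (Erd\H os and Taylor, 1960; Lawler, 1991).

The estimator borrows several devices from the literature on independent data. Kernel-weighted pairwise differences are used by Honor\'e and Powell (2005), and the bounded loss is that of Dennis and Welsch (1978). Its representation by characteristic functions is familiar from Gretton et al.\ (2005) and Zhu and Zeng (2006). Successive refinement of an index estimate appears in Hristache et al.\ (2001). What is different here is that the lag grows while the bandwidth stays fixed. The main technical step is a sharp bound on sums over the near-intersections of an integrated process, valid for an arbitrary link.

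The contributions are as follows. (i) For $k\le4$, an M-estimator attains the rate $r_n$ in the general model \eqref{model}, without moment, centring or exogeneity conditions on $e_t$. (ii) For every $k$, no estimator improves on $r_n$, even with Gaussian data and infinitely differentiable links. (iii) For $k\ge5$ a closed-form estimator attains $r_n$ in the Gaussian model, so the minimax rate is determined for all $k$, logarithms included. (iv) The index series $\Theta_0^\top x_t$ can be recovered consistently if and only if $k\le4$.

Section 2 defines the estimators and states the assumptions. Section 3 gives the asymptotic theory, and Section 4 concludes. Appendix A collects preliminaries, Appendix B the lemmas, and Appendix C the proofs of the main results.

\section{Assumptions for pairwise M--estimators}

The dimensions $d$ and $k$ are fixed and known. Write $x_t=(x_{1t}^\top,v_t^\top)^\top$ with $x_{1t}\in\R^k$. Only the column space of $\Theta_0$ is identified, so we use the triangular normalization
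\[
\Theta_0^\top=(I_k,B_0),\qquad u_t=\Theta_0^\top x_t=x_{1t}+B_0v_t .
\]
Here $B_0$ lies in a known compact set $\mathcal B\subset\R^{k\times(d-k)}$ with nonempty interior. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or matrix. The $N(0,\Sigma)$ density is $\phi_\Sigma$, and $\phi=\phi_{I_k}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

Put
\[
\rho(y)=1-e^{-y^2/2},\qquad K=\phi*\phi,\qquad W(v)=\max(1-|v|,0),
\]
and give a pair of dates $s<t$ the weight
\[
\kappa_{st}(B)=W\Big(\frac{v_t-v_s}{\sqrt{t-s}}\Big)\,K\big(x_{1t}-x_{1s}+B(v_t-v_s)\big).
\]
Unless stated otherwise, sums over pairs are restricted to $\sqrt n<s<t\le n$.

\medskip
\noindent{\bf Step 1 (global search).} With $\ell_*=\lfloor n^{1/(k+3)}\rfloor$ and $0/0=0$, let $\widetilde B$ minimize over $\mathcal B$ the ratio
\begin{equation}\label{ratio}
\frac{\sum_{t-s=\ell_*}\kappa_{st}(B)\,\rho(y_t-y_s)}{\sum_{t-s=\ell_*}\kappa_{st}(B)} .
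\end{equation}

\noindent{\bf Step 2 (longer lags, $k\le4$).} Set $\widehat B_8=\widetilde B$. For $j=7,6,\dots,0$, let $\widehat B_j$ minimize
\begin{equation}\label{crit}
L_j(B)=\sum_{s<t}\varpi_j(t-s)\,\kappa_{st}(B)\,\rho(y_t-y_s)
\quad\text{over}\quad |B-\widehat B_{j+1}|\le\ell_j^{-0.52}.
\end{equation}
The largest lag $\ell_j$ and the lag weights $\varpi_j$ are
\[
\begin{array}{lll}
1\le j\le7:&\ell_j=n^{(3/4)^j},&\varpi_j(h)=1\{\ell_j/2<h\le\ell_j\};\\[2pt]
j=0,\ k\le3:&\ell_0=n,&\varpi_0(h)=(h/n)\,1\{\sqrt n<h\le n\};\\[2pt]
j=0,\ k=4:&\ell_0=n^{0.95},&\varpi_0(h)=1\{n^{0.9}<h\le n^{0.95}\}.
\end{array}
\]
The final estimator is $\widehat B=\widehat B_0$. The numerical exponents are chosen for convenience in the proof.

\medskip
\noindent{\bf Assumption A}
\begin{itemize}
\item[(A.1)] \emph{The sequence $\{\zeta_t,t\in\mathbb Z\}$ is iid, and $\eta_t=\eta(\zeta_t)\in\R^d$ has mean zero, covariance $I_d$ and an integrable characteristic function $\varphi$.}
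\item[(A.2)] \emph{$x_0=0$ and $w_t=\sum_{j\ge0}A_j\eta_{t-j}$, where $|A_j|\le C\varrho^j$ for some $\varrho\in(0,1)$ and $A=\sum_jA_j$ is nonsingular.}
\end{itemize}

This covers causal and invertible VARMA increments. Compared with Assumption A of Dong et al.\ (2021), the filter decays faster and the innovations need fewer moments. We write $\Omega=AA^\top$.

\medskip
\noindent{\bf Assumption B}
\begin{itemize}
\item[(B.1)] \emph{$e_t=e(\zeta_{t-q},\dots,\zeta_{t+q})$ for a fixed $q$ and a measurable, possibly vector-valued, function $e$.}
\item[(B.2)] \emph{$G$ is measurable and, for some $\alpha_0>0$, all $u\in\R^k$ and all $\delta>0$,}
\[
\E\min\Big\{1,\sup_{|u'-u|\le\delta}|G(u',e_0)-G(u,e_0)|\Big\}\le C\delta^{\alpha_0}.
\]
\end{itemize}

Condition (B.1) permits arbitrary dependence on finitely many leads and lags of the regressor innovations, in the manner of Wang and Phillips (2009). Stationary covariates of the same form can be absorbed into $e_t$, whether or not they are observed. Condition (B.2) holds in \eqref{reg} for every error distribution when $g$ is Lipschitz. It also holds for $G(u,e)=1\{g(u)+e>0\}$ when, in addition, $e_0$ has a bounded density.

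The last assumption says that all $k$ indices matter along the sample path. Regard the complex functions that are square integrable under the $N(0,1)$ law as a real Hilbert space, whose inner product $\langle\cdot,\cdot\rangle$ is the real part of the usual one. Let $\mu(u)$ be the element $\lambda\mapsto\E e^{i\lambda G(u,e_0)}$ of this space, and define
\[
\bar\mu=\phi*\mu,\qquad J(u)=\big(\langle\partial_i\bar\mu(u),\partial_j\bar\mu(u)\rangle\big)_{i,j\le k},\qquad
\Lambda_n=\lambda_{\min}\Big(\frac1n\sum_{t=1}^nJ(u_t)\Big).
\]
Since $\|\mu\|\le1$, each derivative of $\bar\mu$ and of $J$ is bounded by a constant that does not depend on $G$.

\medskip
\noindent{\bf Assumption C}\quad\emph{$\Lambda_n$ is bounded away from zero in probability:}
\[
\lim_{\epsilon\to0}\limsup_{n\to\infty}P(\Lambda_n<\epsilon)=0 .
\]

In a regression, this follows from the usual rank condition on the outer product of gradients. For an integer $\nu\ge2$ and $M,c_0>0$, let $\mathcal G=\mathcal G(\nu,M,c_0)$ be the set of $g\in C^\nu(\R^k)$ whose partial derivatives of orders $1,\dots,\nu$ are bounded by $M$ and for which
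\begin{equation}\label{class}
\int_{|z-u|\le1}\nabla g(z)\nabla g(z)^\top dz\succeq c_0I_k\qquad\text{for all }u\in\R^k .
\end{equation}

\begin{prop}\label{prim}
Let Assumptions A and (B.1) hold in model \eqref{reg}, and let $g$ have bounded first and second derivatives. If $\lambda_{\min}\big(n^{-1}\sum_t\nabla g(u_t)\nabla g(u_t)^\top\big)$ is bounded away from zero in probability, then Assumption C holds. Moreover, Assumptions (B.2) and C hold uniformly over $(B_0,g)\in\mathcal B\times\mathcal G$.
\end{prop}

Assumption C thus covers smooth periodic links that are constant in no direction. It also covers asymptotically homogeneous links such as $g(u)=(1+|u|^2)^{1/2}$ and, for $k=1$, linear links. It excludes links that flatten out at infinity, such as the integrable links of Dong et al.\ (2016).

\section{Asymptotic theory}

\begin{theo}\label{upper}
Let Assumptions A--C hold. Then $\widetilde B-B_0=O_P(n^{-1/(2k+6)})$ for every $k$, and
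\[
\widehat B-B_0=O_P(r_n)\qquad\text{for }k\le4 .
\]
Both statements hold uniformly over any family of pairs $(B_0,G)$ for which (B.2) and C hold uniformly.
\end{theo}

\noindent{\bf Remark.} For $k=1$ the rate is that of linear cointegration. For $k=3,4$ the estimator is super-consistent although the link cannot be learned. To see the latter, take \eqref{reg} with $B_0$ known and iid $N(0,1)$ errors independent of the regressors. Add to $g$ a bounded function $\psi$ with compact support. The Kullback--Leibler divergence between the two laws of the sample is
\[
\tfrac12\sum_{t\le n}\E\psi(u_t)^2\le C\,\Gamma_n,
\]
which is bounded for $k\ge3$. No estimator of $g(u)$ can then be consistent under both laws at a point where $\psi(u)\ne0$. $\Box$

\medskip
To discuss optimality, define the \emph{Gaussian model} as \eqref{reg} with $x_0=0$, $w_t$ iid $N(0,\Omega)$, and $e_t$ iid $N(0,1)$ and independent of $\{w_t\}$. The matrix $\Omega$ is fixed and positive definite. Write $P_{B,g}$ for the law of the sample.

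\begin{theo}\label{lower}
In the Gaussian model, fix any $k<d$, $\nu\ge2$ and $M>0$, and let $c_0>0$ be sufficiently small. There is a constant $C$ such that, for all $B_0\in\mathcal B$, $n\ge2$ and $\epsilon\in(0,1)$,
\[
\inf_{\check B}\ \sup_{|B-B_0|\le\epsilon r_n}\ \sup_{g\in\mathcal G}\
P_{B,g}\big(|\check B-B|\ge\epsilon r_n/2\big)\ \ge\ \tfrac12-C\epsilon ,
\]
where the infimum is over all estimators. The bound remains true if the links are also required to be bounded and to have bounded derivatives of every order.
\end{theo}

\noindent{\bf Remark.} With a known $g\in\mathcal G$, the Fisher information for $B$ is of order $n^2$ for every $k$. Theorem \ref{lower} shows that ignorance of the link changes this order as soon as $k\ge2$, and that no order of smoothness $\nu$ restores it. The proof draws the link from a prior that is invariant under translations of the first index and has short memory. Under such a prior a displacement of the index can be detected only where the path comes close to itself. $\Box$

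\medskip
For $k\ge5$ the information comes from short lags, and lag one is enough. We adapt the principal Hessian directions of Li (1992). Let $\widehat\Omega=n^{-1}\sum_tw_tw_t^\top$ and
\[
\widehat M=\frac1n\sum_{t=2}^n\rho(y_t-y_{t-1})\big(\widehat\Omega^{-1}w_tw_t^\top\widehat\Omega^{-1}-\widehat\Omega^{-1}\big),
\qquad \overline B=\widehat M_{11}^{-1}\widehat M_{12},
\]
where $(\widehat M_{11},\widehat M_{12})$ consists of the first $k$ rows of $\widehat M$ and $\widehat M_{11}$ is $k\times k$. Set $\overline B=0$ if an inverse does not exist.

\begin{theo}\label{five}
In the Gaussian model, $\overline B-B_0=O_P(n^{-1/2})$ uniformly over $\mathcal B\times\mathcal G$, for every $k$. Consequently, for $c_0$ as in Theorem \ref{lower}, $r_n$ is the minimax rate of convergence in probability over $\mathcal B\times\mathcal G$ for all $1\le k<d$.
\end{theo}

Since $x_t$ grows like $\sqrt n$, super-consistency decides whether the indices themselves can be measured.

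\begin{cor}\label{index}
If $k\le4$ and Assumptions A--C hold, then
\[
\max_{t\le n}|x_{1t}+\widehat Bv_t-u_t|=O_P(\sqrt n\,r_n)=o_P(1).
\]
If $k\ge5$, then in the setting of Theorem \ref{lower} no estimator $\check u_n$ satisfies $\check u_n-u_n\to_P0$ uniformly over $\mathcal B\times\mathcal G$.
\end{cor}

\section{Conclusion}

With integrated regressors and an unknown link, the rate for the index coefficients is governed by the number of indices and not by the number of regressors. Recurrence, which fails from three indices on, is not needed. Super-consistency lasts as long as the index process meets its own distant past often enough, which is up to four indices. In that range it is attained by a bounded-loss estimator that tolerates heavy tails and endogeneity.

The results concern rates. We have not derived limit distributions, a rule for selecting $k$, or a theory for deterministic trends, and we have not studied finite-sample performance. For $k\ge5$ the rate $n^{-1/2}$ is shown to be attainable in the Gaussian model only. Under Assumptions A--C we obtain a slower polynomial rate in that case.

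\section*{References}
{\footnotesize
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bhattacharya, R. N. and Ranga Rao, R. (1976). \emph{Normal Approximation and Asymptotic Expansions}. Wiley.
\item Chang, Y. and Park, J. Y. (2003). Index models with integrated time series. \emph{Journal of Econometrics} 114, 73--106.
\item Dennis, J. E. and Welsch, R. E. (1978). Techniques for nonlinear least squares and robust regression. \emph{Communications in Statistics B} 7, 345--359.
\item Dong, C., Gao, J., Peng, B. and Tu, Y. (2021). Multiple-index nonstationary time series models: robust estimation theory and practice. arXiv:2111.02023.
\item Dong, C., Gao, J., Peng, B. and Tu, Y. (2023). Robust M-estimation for additive single-index cointegrating time series models. arXiv:2301.06631.
\item Dong, C., Gao, J. and Tj\o stheim, D. (2016). Estimation for single-index and partially linear single-index integrated models. \emph{Annals of Statistics} 44, 425--453.
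\item Erd\H os, P. and Taylor, S. J. (1960). Some intersection properties of random walk paths. \emph{Acta Mathematica Academiae Scientiarum Hungaricae} 11, 231--248.
\item Gretton, A., Bousquet, O., Smola, A. and Sch\"olkopf, B. (2005). Measuring statistical dependence with Hilbert--Schmidt norms. In \emph{Algorithmic Learning Theory}, 63--77. Springer.
\item Guerre, E. and Moon, H. R. (2006). A study of a semiparametric binary choice model with integrated covariates. \emph{Econometric Theory} 22, 721--742.
\item Honor\'e, B. E. and Powell, J. L. (2005). Pairwise difference estimators for nonlinear models. In \emph{Identification and Inference for Econometric Models}. Cambridge University Press.
\item Hristache, M., Juditsky, A., Polzehl, J. and Spokoiny, V. (2001). Structure adaptive approach for dimension reduction. \emph{Annals of Statistics} 29, 1537--1566.
\item Karlsen, H. A., Myklebust, T. and Tj\o stheim, D. (2007). Nonparametric estimation in a nonlinear cointegration type model. \emph{Annals of Statistics} 35, 252--299.
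\item Lawler, G. F. (1991). \emph{Intersections of Random Walks}. Birkh\"auser.
\item Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. \emph{Journal of the American Statistical Association} 87, 1025--1039.
\item Park, J. Y. and Phillips, P. C. B. (2000). Nonstationary binary choice. \emph{Econometrica} 68, 1249--1280.
\item Schienle, M. (2011). Nonparametric nonstationary regression with many covariates. Discussion paper, Humboldt-Universit\"at zu Berlin.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Wang, Q. and Phillips, P. C. B. (2009). Structural nonparametric cointegrating regression. \emph{Econometrica} 77, 1901--1948.
\item Xia, Y., Tong, H., Li, W. K. and Zhu, L.-X. (2002). An adaptive estimation of dimension reduction space. \emph{Journal of the Royal Statistical Society B} 64, 363--410.
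\item Zhou, W., Gao, J., Harris, D. and Kew, H. (2019). Semiparametric single-index predictive regression. Working paper, University of Cambridge.
\item Zhu, Y. and Zeng, P. (2006). Fourier methods for estimating the central subspace and the central mean subspace in regression. \emph{Journal of the American Statistical Association} 101, 1638--1651.
\end{list}}

\appendix
\small

\app{Preliminaries}

\noindent{\bf Coordinates.} The map $x_t\mapsto(u_t,v_t)$ is linear and nonsingular, and it preserves Assumption A uniformly in $B_0\in\mathcal B$. Except in the proof of Theorem \ref{five}, we therefore write $x_t=(u_t,v_t)$. Put
\[
\Delta=B-B_0,\quad u_{st}=u_t-u_s,\quad v_{st}=v_t-v_s,\quad W_{st}=W(v_{st}/\sqrt{t-s}),
\]
so that $\kappa_{st}(B)=W_{st}K(u_{st}+\Delta v_{st})$. Let $\F_t=\sigma(\zeta_j,j\le t)$. Throughout, $n$ is large. All constants and $o(1)$ terms in the upper bounds depend on $G$ only through (B.2) and C, which gives the uniformity in Theorem \ref{upper}.

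\medskip
\noindent{\bf Truncation of the filter.} Let $\tau=\lceil\log^2n\rceil$. Define $x_t^*$ by setting $A_j=0$ for $j>\tau$, and put $y_t^*=G(u_t^*,e_t)$. Since $\E\max_{t\le n}|x_t-x_t^*|\le Cn\varrho^\tau$, the event
\[
E_n=\Big\{\max_{t\le n}|x_t-x_t^*|\le\varrho^{\tau/2},\ \max_{t\le n}|x_t^*|\le n\Big\}
\]
has probability tending to one. For $t>\sqrt n$, the conditional density of $u_t^*$ given $e_t$ is bounded. Hence (B.2) gives
\[
\E\big[\min(1,|y_t-y_t^*|)1_{E_n}\big]\le Cn^k\varrho^{\alpha_0\tau/2}.
\]
Passing to the starred data thus changes $\Lambda_n$, both sums in \eqref{ratio}, and each $L_j$ with its first three derivatives by $O_P(n^{-b})$ for every $b$, uniformly on bounded sets of $B$. Our arguments use only bounds in probability on these quantities. We may therefore work with the starred data, and we drop the stars.

Let $C_j=\sum_{0\le i\le\min(j,\tau)}A_i$, with $C_j=0$ for $j<0$, and let $A_*=C_\tau$. Then
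\begin{equation}\label{rep}
x_t-x_s=\sum_j(C_{t-j}-C_{s-j})\eta_j,\qquad 0\le s<t .
\end{equation}
The coefficients are bounded. They vanish unless $s-\tau<j\le t$, and they equal $A_*$ for $s<j\le t-\tau$. For some fixed $j_0$, the matrices $C_j$ with $j\ge j_0$ have uniformly bounded inverses. The inequalities of Doob and Minkowski give $\E\max_{t\le N}|x_t|^2\le CN$.

\medskip
\noindent{\bf Densities.} Let $p_m$ be the density of $A_*(\eta_1+\dots+\eta_m)$. The local limit theorem for an integrable characteristic function (Bhattacharya and Ranga Rao, 1976, Theorem 19.1) gives
\begin{equation}\label{llt}
\sup_xp_m(x)\le Cm^{-d/2},\qquad \sup_x|m^{d/2}p_m(\sqrt m\,x)-\phi_\Omega(x)|\to0\quad(m,n\to\infty).
\end{equation}
By Scheff\'e's lemma,
\begin{equation}\label{tv}
\|p_m(\cdot+x_m)-p_m\|_1\to0\quad\text{whenever }x_m=o(\sqrt m).
\end{equation}
A Taylor expansion at zero and the Riemann--Lebesgue lemma give
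\begin{equation}\label{cf}
|\varphi(\omega)|\le\exp\{-c\min(|\omega|^2,1)\}.
\end{equation}

\begin{lemma}\label{shift}
For each $z\in\R^k$, $\E|n^{-1}\sum_{t\le n}\{f(u_t+z)-f(u_t)\}|\to0$ uniformly over measurable $f$ with $|f|\le1$. Hence, for integrable $\chi$, the sample averages of $\chi*f$ and of $(\int\chi)f$ differ by $o(1)$ in $L^1$, uniformly in such $f$.
\end{lemma}
\begin{proof}
Let $m=\lfloor\sqrt n\rfloor$. After subtracting their conditional means given $\F_{t-m}$, the summands are uncorrelated at lags of at least $m$, so their average has second moment $O(m/n)$. For $t\ge m$, the conditional law of $x_t$ has $p_{m-\tau}$ as a convolution factor. The conditional means are therefore uniformly $o(1)$ by \eqref{tv}. The second assertion follows by dominated convergence.
\end{proof}

\noindent{\bf Identities.} Below, $e$ and $e'$ denote independent copies of $e_0$. Since $e^{-y^2/2}$ is the characteristic function of $N(0,1)$,
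\[
\bar\rho(a,b):=\E\rho\big(G(b,e')-G(a,e)\big)=1-\langle\mu(a),\mu(b)\rangle ,
\]
which is symmetric in $(a,b)$. We have $K(b-a)=\int\phi(a-z)\phi(b-z)dz$, and
\begin{gather}
\nabla K(b-a)=\frac{a-b}2\int\phi(a-z)\phi(b-z)\,dz,\label{id1}\\
\nabla^2K(b-a)=-\int\nabla\phi(a-z)\nabla\phi(b-z)^\top dz,\label{id2}\\
-\iint\bar\rho(a,b)\,\nabla\phi(a-z)\nabla\phi(b-z)^\top da\,db=J(z).\label{id3}
\end{gather}

\noindent{\bf Hellinger distance.} Let $d_H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Then $d_H$ is a metric, and the total variation distance is at most $\sqrt2\,d_H$. The square $d_H^2$ is jointly convex and does not increase under a common Markov kernel.

We also use a chain rule. Let $P$ and $Q$ be laws of a finite sequence, and let $d_i$ be the Hellinger distance between the conditional laws of its $i$th term given the past. If $\sum_id_i^2\le b$ along every history possible under both laws, then $d_H^2(P,Q)\le b$. Indeed, for $b<1$, the integral $\int\sqrt{dP\,dQ}$ is the mean of $\prod_i(1-d_i^2)\ge1-b$ under the law whose conditional densities are the normalized geometric means.

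\app{Lemmas}

For $\xi\in\R^k$ put $\gamma_m(\xi)=\min(m,|\xi|^{-2})1\{|\xi|\le1\}$. In polar coordinates one finds
\begin{equation}\label{gam}
\int\gamma_m\le C\Gamma_m,\qquad
\int\gamma_m^2\le\begin{cases}Cm^{2-k/2},&k\le3,\\ C\log m,&k=4.\end{cases}
\end{equation}

\begin{lemma}\label{one}
Let $I$ be an interval of at most $m$ dates, and let $\xi$ consist of the first $k$ coordinates of $\omega\in\R^d$. For square integrable complex functions $f_s$,
\[
\E\Big|\sum_{s\in I}f_s(e_s)e^{i\omega^\top x_s}\Big|^2\le C\sum_{s\in I}\big\{\E|f_s(e_0)|^2+\gamma_m(\xi)|\E f_s(e_0)|^2\big\}.
\]
\end{lemma}
\begin{proof}
Put $\bar\omega=\min(|\omega|^2,1)$ and expand the square. If $s'-s>2q$, then by \eqref{rep} the $(s,s')$ term factorizes into three expectations: over the $\zeta_j$ with $|j-s|\le q$, over those with $|j-s'|\le q$, and over the rest. Apply \eqref{cf} to the dates $s+q<j<s'-\max(q,j_0)$. This bounds the third factor by $Ce^{-c\bar\omega(s'-s)}$.

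It suffices to treat constant and centred $f_s$ separately. For constants, the matrix of bounds has row sums at most $C\min(m,1/\bar\omega)\le C(1+\gamma_m(\xi))$. If $f_s$ is centred, we may subtract one from the exponential in the first factor, which is then at most $C\bar\omega^{1/2}\|f_s\|_2$. The same holds for the second factor. The row sums are now at most $C+C\bar\omega\sum_{h\ge1}e^{-c\bar\omega h}\le C$. Schur's test gives the claim in both cases.
\end{proof}

Write $x=(a,v)$ and $x'=(b,v')$ with $a,b\in\R^k$. An array of nonrandom real kernels $H_{st}$ is called \emph{local of size $(\beta_h)$} if
\begin{gather*}
H_{st}(x,x',e,e')=\int_{\R^k}F_{st}(z,a,b,v'-v,e,e')\,dz,\\
|F_{st}|\le\beta_{t-s}\,1\{|v'-v|\le\sqrt{t-s}\}\exp(-|a-z|-|b-z|).
\end{gather*}
It is called \emph{balanced} if, in addition,
\[
\iint\E F_{st}(z,a,b,w,e,e')\,da\,db=0\qquad\text{for all }z,w .
\]
Let $H^R_{st}=1\{|v|\le R\}\int_{|z|\le R}F_{st}\,dz$. For a set $\mathcal P$ of pairs define
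\[
T(\alpha)=\sum_{(s,t)\in\mathcal P}H_{st}^R(x_s+\alpha,x_t+\alpha,e_s,e_t),\qquad
\|T\|_R^2=R^{-d}\int_{\R^d}\E T(\alpha)^2d\alpha .
\]
Averaging over the starting point $\alpha$ allows us to use Plancherel's theorem, although the link has no translation invariance.

\begin{lemma}\label{two}
Let $I$ and $I'$ be intervals of at most $m$ dates, with $\min I'-\max I\ge m\ge n^{0.05}$. Let $\mathcal P\subset I\times I'$ and $\sigma^2=\sum_{\mathcal P}\beta_{t-s}^2(t-s)^{-k/2}$. The following bounds hold uniformly in $R$.
\begin{itemize}
\item[(1)] For a local array, $\|T\|_R^2\le C\sigma^2\int\gamma_m^2$.
\item[(2)] For a balanced array, $\|T\|_R^2\le C\sigma^2\Gamma_m$.
\item[(3)] If the array is balanced and the $H^R_{st}$ are convolved with $p_{m'}(\pm\,\cdot)$, $m'\ge m/4$, all in $x$ or all in $x'$, then $\|T\|_R^2\le C\sigma^2m^{1-k/2}$.
\end{itemize}
They remain true if up to half of the $\eta_j$ dated between $I$ and $I'$ are deleted from $x_t$, $t\in I'$.
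\end{lemma}
\begin{proof}
Let $s_0=\min I$, $t_0=\min I'$ and $\ell=t_0-\max I$, so that $\ell\le t-s\le3\ell$ on $\mathcal P$. The segments $(x_s-x_{s_0},e_s)_{s\in I}$ and $(x_t-x_{t_0},e_t)_{t\in I'}$ are independent. At least $\ell/3$ innovations enter neither segment and enter $x_{t_0}-x_{s_0}$ with coefficient $A_*$. Given the segments, this difference therefore has density at most $C\ell^{-d/2}$. Hence
\[
R^d\|T\|_R^2\le C\ell^{-d/2}\,\E\iint\Big|\sum_{\mathcal P}H^R_{st}(\alpha+x_s-x_{s_0},\alpha'+x_t-x_{t_0},e_s,e_t)\Big|^2d\alpha\,d\alpha' .
\]
Apply Plancherel's theorem in $(\alpha,\alpha')$, and then Lemma \ref{one} to each segment in turn. The resulting weights do not involve the frequencies dual to $(v,v')$, so Plancherel's theorem can be reversed in those variables. With Jensen's inequality for the mixed terms, we obtain
\begin{equation}\label{planch}
R^d\|T\|_R^2\le C\ell^{-d/2}\sum_{\mathcal P}\int Q_{st}\,d\xi\,d\xi'\,dv\,dv',
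\end{equation}
where
\[
Q_{st}=\{1+\gamma_m(\xi)+\gamma_m(\xi')\}\,\E|\widehat H_{st}|^2+\gamma_m(\xi)\gamma_m(\xi')\,|\E\widehat H_{st}|^2 .
\]
Here $\widehat H_{st}$ is the Fourier transform of $H_{st}^R$ in $(a,b)$, and expectations are over $(e,e')$. The variables $(v,v')$ range over a set of measure at most $CR^{d-k}\ell^{(d-k)/2}$.

Fix $s,t,v,v'$ and write $\beta=\beta_{t-s}$. Let $\tilde f(\theta;a,b)$ be the Fourier transform in $z$ of $1\{|z|\le R\}F_{st}(z,z+a,z+b,v'-v,e,e')$. Then
\begin{equation}\label{hat}
\widehat H_{st}(\xi,\xi')=\iint e^{-i\xi^\top a-i\xi'^\top b}\,\tilde f(\xi+\xi';a,b)\,da\,db .
\end{equation}
Put $\Psi(\theta)=\iint\E|\tilde f(\theta;a,b)|^2e^{|a|+|b|}da\,db$. Plancherel's theorem and the bound on $F_{st}$ give
\[
\int\Psi\le C\beta^2R^k,\qquad \iint\E|\widehat H_{st}|^2d\xi\,d\xi'\le C\beta^2R^k .
\]
By the Cauchy--Schwarz inequality, $\E|\widehat H_{st}|^2\le C\Psi(\xi+\xi')$. Part (1) follows, because $\int\gamma_m(\xi)\gamma_m(\theta-\xi)d\xi\le\int\gamma_m^2$ and $\gamma_m\ge1$ on the unit ball.

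For a balanced array, $\iint\E\tilde f(\theta;a,b)\,da\,db=0$. We may then subtract one from the exponential in the expectation of \eqref{hat}, which yields
\[
|\E\widehat H_{st}|^2\le C(|\xi|^2+|\xi'|^2)\Psi(\xi+\xi').
\]
Since $|\xi|^2\gamma_m(\xi)\le1$, we get
\[
Q_{st}\le\E|\widehat H_{st}|^2+C\{\gamma_m(\xi)+\gamma_m(\xi')\}\Psi(\xi+\xi').
\]
Integration and \eqref{gam} prove (2).

In (3), suppose that the convolution is in $x$; the other case is symmetric. By \eqref{cf}, the bound \eqref{planch} holds with $Q_{st}$ multiplied by $\exp\{-cm\min(|\xi|^2,1)\}$. Since $Q_{st}\le Cm\Psi(\xi+\xi')$, the region $|\xi|\le1$ contributes at most $Cm^{1-k/2}\int\Psi$ to the integral over $(\xi,\xi')$. The region $|\xi|>1$ contributes at most $e^{-cm}$ times the bound in (2).
\end{proof}

\begin{lemma}\label{sum}
Let $H_{st}$ be balanced, with $\beta_h=0$ unless $\ell<h\le\ell'$, where $n^{0.1}\le\ell<\ell'\le n$. Then $S=\sum_{s<t}H_{st}(x_s,x_t,e_s,e_t)$ satisfies $\E|S|^{1/d}\le CV^{1/d}$, where
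\[
V^2=n\,\Gamma_\ell\Big(1+\vartheta_\ell\frac{n\ell'}{\ell^2}\Big)\sum_h\beta_h^2h^{-k/2},\qquad
\vartheta_\ell=\big(\ell^{1-k/2}/\Gamma_\ell\big)^{1/2}\le C .
\]
\end{lemma}
\begin{proof}
First restrict the sum to $N<s\le2N$, where $\sqrt n/2\le N\le n/2$. Call it $S_N$, let $T$ be its truncated and translated version, and put $V_N^2=(N/n)V^2$.

Cut the time axis into consecutive blocks $I_i$ of length $m=\lfloor\ell/4\rfloor$. Let $T_{ij}$ and $\sigma_{ij}$ correspond to the pairs in $I_i\times I_j$. At most $Cn\ell'/\ell^2$ of the $T_{ij}$ are nonzero, and these have $j\ge i+4$. Divide them into four classes by the parities of $i$ and $j$. Consider the inner product, for $\|\cdot\|_R$, of two different members $T_{ij}$ and $T_{i'j'}$ of one class. Up to symmetry there are two cases.

Suppose that $j>j'$. Then $I_{j-1}$ comes after $I_i$, $I_{i'}$ and $I_{j'}$. Let $X=A_*\sum_r\eta_r$, with $r$ in the middle third of $I_{j-1}$. The $\zeta_r$ at these dates enter $T_{ij}T_{i'j'}$ only by adding $X$ to every $x_t$, $t\in I_j$. Integrating them out leaves $T_{i'j'}$ unchanged and convolves the kernels of $T_{ij}$ in $x'$.

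Suppose that $j=j'$ and $i<i'$. Define $X$ from the middle third of $I_{i+1}$. It is added to the regressors in $I_{i'}$ and $I_j$, and not to those in $I_i$. After the substitution $\alpha\mapsto\alpha-X$, it is subtracted from those in $I_i$ and appears nowhere else. Integrating it out convolves the kernels of $T_{ij}$ in $x$.

In both cases, the Cauchy--Schwarz inequality and Lemma \ref{two}(2)--(3) bound the inner product by $C\Gamma_\ell\vartheta_\ell\sigma_{ij}\sigma_{i'j'}$. Therefore
\[
\|T\|_R^2\le C\Gamma_\ell\Big\{\sum\sigma_{ij}^2+\vartheta_\ell\Big(\sum\sigma_{ij}\Big)^2\Big\}\le CV_N^2 .
\]

The innovations dated $1,\dots,\lfloor N/2\rfloor$ enter $T(0)$ only through a common translation, whose density is at most $CN^{-d/2}$. With $R=b\sqrt N$ and $b\ge1$, this gives $\E T(0)^2\le Cb^dV_N^2$. Outside an event of probability $Cb^{-2}$ we have $\max_{s\le2N}|x_s|\le R/2$, and then
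\[
|S_N-T(0)|\le CNe^{-R/4}\sum_h\beta_h\le V_N ,
\]
because $R\ge n^{1/4}/2$. For $\lambda\ge1$ choose $b=\lambda^{2/(d+2)}$. We obtain $P(|S_N|>2\lambda V_N)\le C\lambda^{-4/(d+2)}$, and hence $\E|S_N|^{1/d}\le CV_N^{1/d}$. Finally, sum over $N=n/2,n/4,\dots$, using the subadditivity of $|\cdot|^{1/d}$.
\end{proof}

The next lemma bounds the leading part of the Hessian from below. Define the positive semidefinite matrices
\[
Z_{st}=W_{st}\,v_{st}v_{st}^\top\otimes\int J(z)\phi(u_s-z)\phi(u_t-z)\,dz .
\]

\begin{lemma}\label{hess}
Let $k\le4$. Put $b_n=1$ for $k\le3$ and $b_n=\log n$ for $k=4$. Uniformly in $n^{0.1}\le\ell\le n$,
\[
\lambda_{\min}\Big(\sum_{\ell/2<t-s\le\ell}Z_{st}\Big)\ge c\,n\ell^{2-k/2}(\Lambda_n-\epsilon_{n\ell}),
\qquad \E|\epsilon_{n\ell}|\le C\sqrt{b_n\ell/n}+o(1).
\]
\end{lemma}
\begin{proof}
We have $\phi(a-z)\phi(b-z)\ge c\exp(-|b-a|^2-2|a-z|^2)$. The sum therefore dominates $c\sum_{\sqrt n<s\le n-\ell}Y_s\otimes J_1(u_s)$, where
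\[
Y_s=\sum_{t:\ \ell/2<t-s\le\ell}W_{st}e^{-|u_{st}|^2}v_{st}v_{st}^\top,\qquad J_1(a)=\int J(z)e^{-2|a-z|^2}dz .
\]
By \eqref{rep}, $x_{s+h}-x_s$ is a variable with density $p_{h-\tau}$ plus a remainder of mean norm $O(\tau)$. The first term is independent of $\F_s$ and the remainder jointly. So \eqref{llt} shows that $\ell^{k/2-2}\E(Y_s|\F_s)$ is bounded and converges in $L^1$, uniformly in $s$ and $\ell$, to the positive definite matrix
\[
\Upsilon=\pi^{k/2}\int_{1/2}^1r^{1-k/2}dr\int W(w)\,ww^\top\phi_\Omega(0,w)\,dw .
\]
By Lemma \ref{shift}, it follows that
\[
\frac{1}{n\ell^{2-k/2}}\sum_s\E(Y_s|\F_s)\otimes J_1(u_s)=(\pi/2)^{k/2}\,\Upsilon\otimes\frac1n\sum_{t=1}^nJ(u_t)
\]
up to an error of mean norm $O(\ell/n)+o(1)$.

It remains to bound the sum of $\{Y_s-\E(Y_s|\F_s)\}\otimes J_1(u_s)$. Group the dates $s$ into blocks of length $\lceil\ell\rceil$. Sums over nonadjacent blocks are uncorrelated. The sum over a block $I$ has norm at most $C\ell U+C\ell^{3-k/2}$, where
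\[
U=\sum_{s\in I}\ \sum_{t:\ \ell/2<t-s\le\ell}1\{|v_{st}|\le\sqrt{t-s}\}\,e^{-|u_{st}|^2}.
\]
Since $e^{-|b-a|^2}=C\int e^{-2|a-z|^2-2|b-z|^2}dz$, this array is local of bounded size. It splits into a bounded number of sums covered by Lemma \ref{two}(1), with $m=\lfloor\ell/8\rfloor$ and $\sigma^2\le C\ell^{2-k/2}$. The kernel is translation invariant, so its truncated version satisfies $T(R\alpha)\to U$ as $R\to\infty$ for $|\alpha|<1$. Fatou's lemma and \eqref{gam} give $\E U^2\le Cb_n\ell^{4-k}$. The whole centred sum therefore has second moment at most
\[
C(n/\ell)\,b_n\ell^{6-k}=C(n\ell^{2-k/2})^2\,b_n\ell/n .\qedhere
\]
\end{proof}

The last lemma is the basis of the lower bound. Let $f$ be a density that is positive on $(2,3)$ and zero elsewhere, with $\sqrt f$ Lipschitz. Then $d_H^2(f,f(\cdot-\delta))\le C\delta^2$. Let $\Pi=(\Pi_i)$ be a stationary renewal process on $\R$ with spacing density $f$.

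\begin{lemma}\label{tube}
Let $a_1,\dots,a_N\in\R$, and let $\psi_1,\dots,\psi_N$ be uniformly Lipschitz functions that vanish outside $(-1/2,1/2)$. For $\delta\in\R^N$ let $Q_\delta$ be the law of
\[
y_t=\sum_i\psi_t(a_t+\delta_t-\Pi_i)+e_t,\qquad t\le N,
\]
with iid $N(0,1)$ errors independent of $\Pi$. If $\max_t|\delta_t|\le1/4$, then
\[
d_H^2(Q_\delta,Q_0)\le C\sum_t\max_s(\delta_s-\delta_t)^2e^{-c|a_s-a_t|},
\]
where $c$ and $C$ depend only on $f$ and the Lipschitz constant.
\end{lemma}
\begin{proof}
Order the points so that $a_1\le\dots\le a_N$. Call a gap $a_{t+1}-a_t$ long if it exceeds 20. The long gaps separate the points into clusters. Write $\delta=\delta'+\delta''$, where $\delta_1'=0$ and $\delta'$ has the increments of $\delta$ across short gaps and no increments across long ones. Then $\delta''$ is constant on each cluster. We compare $Q_0$ with $Q_{\delta''}$, and $Q_{\delta''}$ with $Q_\delta$.

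\emph{Step 1: moving whole clusters.} Let $O_L$ be the law of the overshoot over level $L$ of the renewal process started from a point at zero. We claim that
\begin{equation}\label{over}
d_H^2(O_L,O_{L+\epsilon})\le C\epsilon^2e^{-cL}\qquad(L\ge10,\ |\epsilon|\le1/2).
\end{equation}
The second law is that of the overshoot over $L$ when the process starts from $-\epsilon$. The next points of the two processes lie in $(0,4)$, and their laws are at squared distance at most $C\epsilon^2$. Afterwards the dynamics agree.

The overshoots over $10,20,\dots$ form a Markov chain on $(0,3]$. From the state $o$, its transition density at $x\in(0,2)$ is the renewal density $\sum_{j\ge1}f^{*j}$ at $10-o+x$. That density is continuous and positive on $[7,12]$. So the kernel is a mixture, with a fixed positive weight, of the uniform law on $(0,2)$ and another kernel. By convexity each transition multiplies $d_H^2$ by at most a fixed factor below one. This proves \eqref{over}.

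Enlarge the interval spanned by each cluster by $1/2$ on both sides, and call it a window. The data depend on $\Pi$ only through its points in the windows, measured from their left ends. The shift $\delta''$ translates the windows. It changes the distance between windows $j$ and $j+1$ from $L_j>19$ to $L_j+\epsilon_j$, where $\epsilon_j$ is the increment of $\delta$ across that gap.

Reveal in turn the points in each window, together with the first point beyond it. By stationarity the two laws agree on the first window. Given an overshoot $o\le3$ beyond window $j$, the overshoot over the left end of window $j+1$ has law $O_{L_j-o}$ or $O_{L_j-o+\epsilon_j}$. All other conditional laws agree. The chain rule and \eqref{over} give
\[
d_H^2(Q_0,Q_{\delta''})\le C\sum_j\epsilon_j^2e^{-cL_j}.
\]

\emph{Step 2: deforming the clusters.} Put $a_t'=a_t+\delta_t''$. This leaves the short gaps unchanged, and the long gaps still exceed 19. Let
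\[
m_t=\max\{|\delta_s-\delta_t|:|a_s-a_t|\le26\}\le1/2 .
\]
Define $V(a)=\delta_s'$ for the largest $s$ with $a_s'\le a$, and $V(a)=0$ for $a<a_1'$. Since $\delta'$ does not change across long gaps,
\begin{equation}\label{near}
|V(a)-\delta_t'|\le m_t\qquad\text{whenever }|a-a_t'|\le6 .
\end{equation}
Let $\Pi_0$ be the first point to the right of $a_1'-20$, and set $\Pi_i'=\Pi_i+V(\Pi_{i-1})$. Then $\Pi_i'=\Pi_i$ for $i\le0$, and the past of $\Pi'$ determines the past of $\Pi$ recursively. Given that past, $\Pi_{i+1}'-\Pi_i'$ has the density $f$ shifted by $V(\Pi_i)-V(\Pi_{i-1})$.

This shift vanishes unless $(\Pi_{i-1},\Pi_i]$ contains some $a_t'$. In that case \eqref{near} bounds it by $m_t$ for the largest such $t$. Each $t$ is used at most once, and the shifts vanish after a nonrandom finite number of steps. By the chain rule, the laws of $\Pi$ and $\Pi'$ are at squared distance at most $C\sum_tm_t^2$. At this cost we may generate the data of $Q_\delta$ from $\Pi'$ in place of $\Pi$.

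Now condition on $\Pi$, and compare the means
\[
\sum_i\psi_t\big(a_t'-\Pi_i+\delta_t'-V(\Pi_{i-1})\big)\qquad\text{and}\qquad\sum_i\psi_t(a_t'-\Pi_i).
\]
The second is the mean under $Q_{\delta''}$. Let $\Pi_j\le a_t'<\Pi_{j+1}$. For $i=j,j+1$ the arguments differ by at most $m_t$, by \eqref{near}. All other terms vanish in both sums, since the spacings of $\Pi'$ are at least $3/2$. The means thus differ by at most $Cm_t$. The formula for the Hellinger distance between Gaussian laws, convexity and the triangle inequality give
\[
d_H^2(Q_{\delta''},Q_\delta)\le C\sum_tm_t^2 .
\]
Each of the two bounds is at most a constant times the sum in the statement.
\end{proof}

\app{Proofs of the main results}

\noindent{\bf Proof of Proposition \ref{prim}.} Let $M$ bound the first and second derivatives of $g$. We claim that for each $\epsilon>0$ there is a constant $C_\epsilon$, depending on $g$ only through $M$, such that
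\begin{equation}\label{comp}
(\theta^\top\nabla g(u))^2\le\epsilon+C_\epsilon\int_{|z|\le1}\theta^\top J(u+z)\theta\,dz\qquad\text{for all }u\text{ and }|\theta|=1 .
\end{equation}
Suppose not. Then there are $g_i$, $u_i$ and $\theta_i$ for which the left side is at least $\epsilon$ and the integral tends to zero. Adding a constant to $g$ does not change $J$, so after a translation we may take $u_i=0$ and $g_i(0)=0$. Along a subsequence, $\theta_i\to\theta$, and $g_i\to g$ and $\nabla g_i\to\nabla g$ locally uniformly. In the limit, $\theta^\top\nabla g(0)\ne0$ and $\theta^\top J\theta=0$ on the unit ball.

Choose $\lambda\ne0$ with $\E e^{i\lambda e_0}\ne0$. Then $\phi*(e^{i\lambda g}\theta^\top\nabla g)$ vanishes on the ball, and by analyticity everywhere. Gaussian convolution is injective on bounded functions, so $\theta^\top\nabla g\equiv0$. This contradiction proves \eqref{comp}. The same argument applies with $\phi_\Sigma$ in place of $\phi$, uniformly over compact sets of positive definite $\Sigma$.

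Average \eqref{comp} over $u=u_t$ and use Lemma \ref{shift}. This gives
\[
\lambda_{\min}\Big(\frac1n\sum_t\nabla g(u_t)\nabla g(u_t)^\top\Big)\le\epsilon+C_\epsilon'\Lambda_n+o_P(1),
\]
which proves the first assertion. Truncating the filter is harmless here because $\nabla g\nabla g^\top$ is Lipschitz. For $g\in\mathcal G$, Lemma \ref{shift} and \eqref{class} bound the left side below by $cc_0-o_P(1)$, uniformly. Condition (B.2) holds with $\alpha_0=1$. $\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{upper}.} \emph{The initial estimator.} Let $\ell=\ell_*$ and $m=\ell^2\le\sqrt n$. With $t=s+\ell$, write $X_s^0=\kappa_{st}(B)$ and $X_s^1=\kappa_{st}(B)\rho(y_t-y_s)$. These variables are bounded and $\F_{s+\ell+q}$-measurable, and they are Lipschitz in $B$ with constant $C\sqrt\ell$. Apply Azuma's inequality along residue classes modulo $m+\ell+q$, and take a union bound over a polynomial grid in $\mathcal B$. For $i=0,1$ we get
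\begin{equation}\label{az}
\sup_{B\in\mathcal B}\Big|\sum_s\{X_s^i-\E(X_s^i|\F_{s-m})\}\Big|=O_P(\sqrt{nm\log n})=o_P(n\ell^{-k/2}).
\end{equation}

To compute the conditional means, condition also on the $\zeta_j$ within $\tau+q$ dates of $s$ or $t$. This fixes $e_s$ and $e_t$, which are independent of each other and of $\F_{s-m}$. By \eqref{rep},
\[
x_s=\chi_s+X+E,\qquad x_t-x_s=X'+E' .
\]
Here $\chi_s$ is $\F_{s-m}$-measurable. The variables $X$ and $X'$ are independent of each other and of the conditioning, with densities $p_{m'}$ and $p_{\ell'}$, where $m'/m\to1$ and $\ell'/\ell\to1$. The remainders $E$ and $E'$ depend only on the extra conditioning variables and have mean norm $O(\tau)$.

Let $\pi_s$ be the density of the first $k$ coordinates of $\chi_s+X$ given $\F_{s-m}$. By \eqref{tv}, translations of size $O(\sqrt\ell)$ change $\pi_s$ by $o(1)$ in $L^1$. We use this to remove $E$, apply \eqref{llt} to $X'+E'$, and substitute $v_{st}=\sqrt\ell\,w$. Integrating out $(e_s,e_t)$ then gives, uniformly in $s$ and $B$,
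\begin{align*}
\ell^{k/2}\E(X_s^0|\F_{s-m})&=\int f_\Delta(w)\,dw+o(1),\\
\ell^{k/2}\E(X_s^1|\F_{s-m})&=\int f_\Delta(w)M_s(\sqrt\ell\,\Delta w)\,dw+o(1),
\end{align*}
where
\[
f_\Delta(w)=W(w)\phi_\Omega(-\Delta w,w),\qquad M_s(\delta)=\iint\pi_s(a)K(b-a+\delta)\bar\rho(a,b)\,da\,db .
\]
Write $K(b-a+\delta)=\int\phi(a-z)\phi(b+\delta-z)dz$. Using the approximate translation invariance of $\pi_s$ twice, we find for $|\delta|\le C\sqrt\ell$ that
\begin{align*}
M_s(\delta)&=1-\int\pi_s(z)\langle\bar\mu(z),\bar\mu(z-\delta)\rangle dz+o(1)\\
&=M_s(0)+\tfrac12\int\pi_s(z)\|\bar\mu(z)-\bar\mu(z-\delta)\|^2dz+o(1).
\end{align*}
Let $\bar\pi$ be the average of the $\pi_s$, and put $D(\delta)^2=\int\bar\pi(z)\|\bar\mu(z)-\bar\mu(z-\delta)\|^2dz$. The function $f_\Delta$ is bounded, and it is bounded away from zero on $|w|\le1/2$. By \eqref{az}, the ratio \eqref{ratio} at $B$ therefore exceeds its value at $B_0$ by at least
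\begin{equation}\label{gap}
c\int_{|w|\le1/2}D(\sqrt\ell\,\Delta w)^2dw-o_P(1),
\end{equation}
uniformly in $B$.

As in Lemma \ref{shift}, $\int\bar\pi J=n^{-1}\sum_tJ(u_t)+o_P(1)$. A Taylor expansion then gives, for $|\delta'|\le1$,
\[
D(\delta')^2\ge(\Lambda_n-o_P(1))|\delta'|^2-C|\delta'|^3 .
\]
Fix $\epsilon>0$ and work on the event $\Lambda_n\ge\epsilon$. There is a number $\delta_*\in(0,1/4)$ such that $D(\delta')^2\ge\epsilon\delta_*^2/2-o_P(1)$ for all $|\delta'|=\delta_*$. The triangle inequality and approximate translation invariance also give
\[
D(\delta')\le D(\delta)+D(\delta+\delta')+o(1).
\]
If $\sqrt\ell\,\Delta$ has operator norm at least one, choose $w'$ with $|w'|\le1/4$ and $|\sqrt\ell\,\Delta w'|=\delta_*$. Apply the last inequality with $\delta=\sqrt\ell\,\Delta w$ and $\delta'=\sqrt\ell\,\Delta w'$, square it, and integrate over $|w|\le1/4$. This shows that \eqref{gap} is at least $c\epsilon\delta_*^2-o_P(1)$, uniformly over such $\Delta$. By Assumption C,
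\[
P\big(|\widetilde B-B_0|\le\sqrt{k/\ell_*}\big)\to1 ,
\]
which is the first assertion.

\medskip
\emph{Balanced sums at each stage.} Let $k\le4$ and $D_j=n\sum_h\varpi_j(h)h^{1-k/2}$. Put
\[
\delta_0=r_n,\qquad \delta_j=\ell_j^{-3/4}+n^{-1/2}1\{k=4\}\quad(1\le j\le7).
\]
In all cases $\delta_j\sqrt{\ell_j}\to0$. We claim that
\begin{equation}\label{claim}
\text{a balanced array of size }C\varpi_j(h)\sqrt h\text{ has sum }O_P(\delta_jD_j).
\end{equation}

For $j\ge1$ and $\ell=\ell_j$, we have $D_j\asymp n\ell^{2-k/2}$, and Lemma \ref{sum} gives
\[
V^2/D_j^2\le C\Gamma_\ell\,\ell^{k/2-2}\big(n^{-1}+\vartheta_\ell/\ell\big).
\]
For $k\le3$ this is at most $C\Gamma_\ell\ell^{k/2-3}\le C\ell^{-3/2}$. For $k=4$ it is at most $C(n^{-1}+\ell^{-3/2})$.

For $j=0$ and $k\le3$, we have $D_0\asymp n^{3-k/2}$. Split the lags into ranges $(\ell/2,\ell]$ with $\ell=n,n/2,\dots$. On each range Lemma \ref{sum} gives $V^2\le C\Gamma_n\ell^{3-k/2}$. The moments of order $1/d$ sum geometrically, so the total is $O_P(\{\Gamma_nn^{3-k/2}\}^{1/2})=O_P(r_nD_0)$.

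For $j=0$ and $k=4$, we have $D_0\asymp n\log n$. Take $\ell=n^{0.9}$ and $\ell'=n^{0.95}$. Then $\vartheta_\ell n\ell'/\ell^2\le Cn^{-0.3}$, so $V^2\le Cn\log n$ and $V\le Cr_nD_0$. This proves \eqref{claim}.

\medskip
\emph{Score and Hessian.} The score is
\[
\nabla L_j(B_0)=\sum_{s<t}\varpi_j(t-s)W_{st}\,\rho(y_t-y_s)\nabla K(u_{st})v_{st}^\top .
\]
By \eqref{id1}, each entry is the sum of a local array of size $C\varpi_j(h)\sqrt h$. The array is balanced, because $(a-b)\phi(a-z)\phi(b-z)\bar\rho(a,b)$ is antisymmetric in $(a,b)$. Hence
\begin{equation}\label{score}
\nabla L_j(B_0)=O_P(\delta_jD_j).
\end{equation}

The Hessian with respect to $\operatorname{vec}B$ is
\[
\nabla^2L_j(B_0)=\sum_{s<t}\varpi_j(t-s)W_{st}\,\rho(y_t-y_s)\,v_{st}v_{st}^\top\otimes\nabla^2K(u_{st}).
\]
Subtract $\mathcal Z_j=\sum_{s<t}\varpi_j(t-s)Z_{st}$. By \eqref{id2} and \eqref{id3}, each entry of the difference is the sum of a balanced array of size $C\varpi_j(h)h$. By \eqref{claim} the difference is $O_P(\sqrt{\ell_j}\,\delta_jD_j)=o_P(D_j)$.

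Next, $\lambda_{\min}(\mathcal Z_j)/D_j$ is bounded away from zero in probability. For $j\ge1$ this is Lemma \ref{hess} with Assumption C. For $j=0$ and $k=4$, add the bounds of Lemma \ref{hess} over the dyadic ranges contained in $(n^{0.9},n^{0.95}]$. Their number is of order $\log n$, and $\E|\epsilon_{n\ell}|\to0$ uniformly over them. For $j=0$ and $k\le3$, fix $\epsilon\in(0,1)$ and keep only the lags in $(\epsilon n/2,\epsilon n]$, as we may because $Z_{st}\succeq0$. This gives
\[
\lambda_{\min}(\mathcal Z_0)/D_0\ge c\,\epsilon^{3-k/2}(\Lambda_n-\epsilon_{n,\epsilon n}),\qquad
\limsup_n\E|\epsilon_{n,\epsilon n}|\le C\sqrt\epsilon .
\]
Since $\epsilon$ is arbitrary, Markov's inequality and Assumption C give the assertion.

On $|\Delta|\le\ell_j^{-1/2}$, the third derivatives of $L_j$ are bounded by
\[
C\sum_{s<t}\varpi_j(t-s)(t-s)^{3/2}\,1\{|v_{st}|\le\sqrt{t-s}\}\,e^{-|u_{st}|}.
\]
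By \eqref{llt} this has mean at most $C\sqrt{\ell_j}D_j$. So the Hessian varies by $o_P(D_j)$ on $|\Delta|\le2\ell_j^{-0.52}$. It follows that
\begin{equation}\label{conv}
\lambda_j:=D_j^{-1}\inf_{|\Delta|\le2\ell_j^{-0.52}}\lambda_{\min}\big(\nabla^2L_j(B_0+\Delta)\big)
\end{equation}
is bounded away from zero in probability.

\medskip
\emph{Induction over the stages.} Suppose that $B_0$ lies in the ball in \eqref{crit}. That ball is then contained in the set in \eqref{conv}, and $L_j(\widehat B_j)\le L_j(B_0)$. When $\lambda_j>0$, Taylor's theorem and \eqref{score} give
\[
|\widehat B_j-B_0|\le\frac{2|\nabla L_j(B_0)|}{\lambda_jD_j}=O_P(\delta_j).
\]
It remains to check that each ball contains $B_0$ with probability tending to one. For $j=7$, the error of $\widetilde B$ is $O_P(n^{-1/14})$, and $0.52\,(3/4)^7<1/14$. For $1\le j\le6$,
\[
\delta_{j+1}\le\ell_j^{-9/16}+n^{-1/2}=o(\ell_j^{-0.52}).
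\]
For $j=0$ and $k\le3$, $\delta_1=n^{-9/16}=o(n^{-0.52})$. For $j=0$ and $k=4$, $\delta_1\le2n^{-1/2}=o(n^{-0.494})$. Hence $\widehat B-B_0=O_P(r_n)$. $\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{lower}.} We use the method of two mixtures (see Tsybakov, 2009, Chapter 2). Multiplying $x_t$ by a constant changes only $\Omega$, $M$ and $c_0$. We may therefore replace the radius one in \eqref{class} by $2\sqrt k$.

Fix a nonzero $\psi\in C^\infty(\R^k)$, supported in the open ball of radius $1/2$, whose derivatives up to order $\nu$ are bounded by $M$. For $z\in\mathbb Z^{k-1}$ let $\Pi^z$ be independent copies of $\Pi$, with a single copy if $k=1$. Define the random link
\[
g(u)=\sum_z\sum_i\psi\big(u-(\Pi_i^z,z)\big).
\]
The terms have disjoint supports, and every ball of radius $2\sqrt k$ contains one of these supports. Since $\psi$ has compact support, $\int\nabla\psi\nabla\psi^\top$ is positive definite. So $g\in\mathcal G$ almost surely when $c_0$ is small, and $g$ and its derivatives of every order are bounded.

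Let $B_1$ be $B_0$ with $\epsilon r_n$ added to its $(1,1)$ entry. Let $\overline P_0$ and $\overline P_1$ be the laws of the sample under $B_0$ and $B_1$, with $g$ drawn from this prior. The regressors have the same law under both. Passing from $B_0$ to $B_1$ adds $\delta_t=\epsilon r_nv_{1t}$ to the first index and leaves the others unchanged, where $v_{1t}$ is the first coordinate of $v_t$. Since $r_n\le Cn^{-1/2}$, we have $\max_t|\delta_t|\le1/4$ outside an event of probability $C\epsilon^2$.

Condition on the regressors, and group the dates according to the set $\R\times(z+[-1/2,1/2)^{k-1})$ that contains $u_t$. The responses in different groups are independent, and Lemma \ref{tube} applies to each group. Within a group, $|u_s-u_t|$ exceeds the distance between the first coordinates by at most $\sqrt k$. When $\max_t|\delta_t|\le1/4$, the squared Hellinger distance between the two conditional laws is therefore at most $C\epsilon^2r_n^2\,\mathcal E$, where
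\[
\mathcal E=\sum_{t=1}^n\max_{1\le s\le n}(v_{1s}-v_{1t})^2e^{-c|u_s-u_t|}.
\]

We show that $\E\mathcal E\le Cr_n^{-2}$. For integers $\ell,L\ge1$, the expected number of $h\in[\ell,3\ell]$ with $|u_h|\le L+1$ is at most $CL^k\ell^{1-k/2}$. Given that $|u_h|\le L$ for some $h\in[\ell,2\ell)$, the strong Markov property bounds this expected number below by $\sum_{j\le\ell}P(|u_j|\le1)\ge c\Gamma_\ell$. Thus
\[
P\Big(\min_{\ell\le h<2\ell}|u_h|\le L\Big)\le\frac{CL^k\ell^{1-k/2}}{\Gamma_\ell},
\qquad\text{and so}\qquad
\E\max_{\ell\le h<2\ell}e^{-c|u_h|}\le\frac{C\ell^{1-k/2}}{\Gamma_\ell}.
\]
Write $v_{1t}=\theta^\top u_t+\tilde v_t$, where the Gaussian random walk $\tilde v$ is independent of $u$. The term $\theta^\top u_t$ contributes at most $Cn$ to $\mathcal E$. By Doob's inequality, $\E\max_{h<2\ell}\tilde v_h^2\le C\ell$. The increments forward and backward from $t$ have the same law. Splitting $|s-t|$ into dyadic ranges, we obtain
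\[
\E\mathcal E\le Cn\sum_{\ell\in\{1,2,4,\dots\},\ \ell\le n}\frac{\ell^{2-k/2}}{\Gamma_\ell}.
\]
The right side is of order $n^2$, $n^2/\log n$, $n^{3/2}$, $n\log n$ and $n$ for $k=1,2,3,4$ and $k\ge5$, respectively. In each case this is $r_n^{-2}$.

The total variation distance between $\overline P_0$ and $\overline P_1$ is therefore at most $C\epsilon$. For any estimator, the events $|\check B-B_0|<\epsilon r_n/2$ and $|\check B-B_1|<\epsilon r_n/2$ are disjoint. Hence
\[
\overline P_0(|\check B-B_0|\ge\epsilon r_n/2)+\overline P_1(|\check B-B_1|\ge\epsilon r_n/2)\ge1-C\epsilon .
\]
The prior is carried by $\mathcal G$, so the theorem follows. $\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{five}.} Since $\rho$ is bounded, replacing $\widehat\Omega$ by $\Omega$ changes $\widehat M$ by $O_P(n^{-1/2})$. Condition the $t$th summand on $(w_s,s\le t-1)$ and $(e_s,s\le t-2)$. The centred summands have bounded variance and are uncorrelated at lags of two or more, so their average is $O_P(n^{-1/2})$.

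With $a=u_{t-1}$, the conditional mean is $\int\bar\rho(a,a+\Theta_0^\top w)\nabla^2\phi_\Omega(w)dw$. This is the Hessian at $x=0$ of
\[
x\mapsto\E\bar\rho\big(a,a+\Theta_0^\top(x+w_1)\big)=\int\bar\rho(a,b)\,\phi_\Sigma(b-a-\Theta_0^\top x)\,db,\qquad\Sigma=\Theta_0^\top\Omega\Theta_0,
\]
with $a$ held fixed. It therefore equals $\Theta_0N(a)\Theta_0^\top$, where $N(a)=\int\bar\rho(a,b)\nabla^2\phi_\Sigma(b-a)db$. Thus
\[
\widehat M=\Theta_0\overline N\Theta_0^\top+O_P(n^{-1/2}),\qquad\overline N=\frac1n\sum_{t=2}^nN(u_{t-1}).
\]
By \eqref{id2} with $\phi_{\Sigma/2}$ in place of $\phi$, we have $N(a)=\int f_z(a)dz$, where
\[
f_z(a)=-\nabla\phi_{\Sigma/2}(z)\int\bar\rho(a,b)\nabla\phi_{\Sigma/2}(b-a+z)^\top db .
\]
The function $z\mapsto\sup_a|f_z(a)|$ is integrable. By \eqref{id3}, $\int f_z(a+z)dz=J_\Sigma(a)$, where $J_\Sigma$ is $J$ defined with $\phi_{\Sigma/2}$. Lemma \ref{shift} and dominated convergence give $\overline N=n^{-1}\sum_tJ_\Sigma(u_t)+o_P(1)$. The proof of Proposition \ref{prim} then shows that $\overline N^{-1}=O_P(1)$, uniformly over $\mathcal B\times\mathcal G$.

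The first $k$ rows of $\Theta_0\overline N\Theta_0^\top$ are $(\overline N,\overline NB_0)$. Hence $\overline B-B_0=O_P(n^{-1/2})$ uniformly, which is the upper bound for $k\ge5$. For $k\le4$ the upper bound follows from Theorem \ref{upper} and Proposition \ref{prim}. Theorem \ref{lower}, applied at an interior point of $\mathcal B$, gives the matching lower bound. $\Box$

\bigskip
\noindent{\bf Proof of Corollary \ref{index}.} The first assertion follows from Theorem \ref{upper} and $\max_{t\le n}|v_t|=O_P(\sqrt n)$.

For $k\ge5$, use the mixtures in the proof of Theorem \ref{lower} at an interior point $B_0$. Fix $\epsilon$ so small that their total variation distance is at most $1/4$. The values of the index at date $n$ under the two hypotheses differ by $|\delta_n|$, where $\delta_n=\epsilon n^{-1/2}v_{1n}$ has a fixed nondegenerate normal law. Choose $b>0$ with $P(|\delta_n|<2b)\le1/4$. When $|\delta_n|\ge2b$, no estimate is at distance less than $b$ from both values. The probabilities of an error of at least $b$ under $\overline P_0$ and $\overline P_1$ therefore sum to at least $1/2$, for all large $n$. $\Box$

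\end{document}
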